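# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR A VISCOSITY ALGORITHM SOLVING A GENERAL EQUILIBRIUM PROBLEM SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheraghi, Azhini and Sahebi stated a strong convergence theorem for a viscosity algorithm that combines finitely many generalized equilibrium problems with the integral means of a nonexpansive semigroup in a Hilbert space. As printed, the theorem is false: its condition $\epsilon_n\le\alpha_n$ on the perturbation is too weak. We give a short proof of its conclusion under one additional condition, namely that a weighted mean of the ratios $\epsilon_n/\alpha_n$ tends to zero. An example on the real line shows that no weaker condition on these two sequences suffices. The proof needs no asymptotic regularity, and the original conditions on successive differences of the parameters are dropped.

*2010 Mathematics Subject Classification.* 47H09, 47H10, 47J20.

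*Key words and phrases.* Generalized equilibrium problem, nonexpansive semigroup, viscosity approximation, strong convergence.

## 1. Introduction

Viscosity methods, which go back to Moudafi [10], use a contraction to select one solution of a fixed point problem and to force convergence in norm. They are often combined with the resolvents of equilibrium problems [3, 6, 15].

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $F:C\times C\to\mathbb R$ and $\psi:C\to H$, the generalized equilibrium problem has the solution set
$$\mathrm{GEP}(F,\psi)=\{q\in C: F(q,y)+\langle\psi q,y-q\rangle\ge0\ \ \forall y\in C\}.$$
We impose the usual conditions, for all $x,y,v\in C$:

(A1) $F(x,x)\ge0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{\tau\downarrow0}F(\tau v+(1-\tau)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

A nonexpansive semigroup on $C$ is a family $S=\{T(s):s\ge0\}$ of nonexpansive self-maps of $C$ such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and each orbit $s\mapsto T(s)x$ is continuous. Its common fixed point set is denoted by $\mathrm{Fix}(S)$.

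Plubtieng and Punpaeng [11] studied the scheme
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+(1-\alpha_n-\beta_n)\frac1{s_n}\int_0^{s_n}T(s)x_n\,ds.$$
Kang, Su and Zhang [7] added a strongly positive operator. Cianciaruso, Marino and Muglia [5] inserted an equilibrium resolvent before the mean, and Sahebi and Razani [13] treated generalized equilibrium problems. Cheraghi, Azhini and Sahebi [4] then proposed Algorithm 3.1 below, which contains a further parameter $\epsilon_n\le\alpha_n$. Their Theorem 4.1 asserts strong convergence to the solution of the variational inequality (4.1).

That assertion cannot be proved as printed, since Example 5.1 satisfies all its hypotheses and violates its conclusion. We prove it under the additional condition (C4) of Section 3, which holds if $\epsilon_n/\alpha_n\to0$ or $\sum\epsilon_n<\infty$. Example 5.2 shows that the conclusion fails on the real line whenever (C4) fails. Thus Theorem 4.1 below covers every choice of parameters for which the assertion of [4] is true for all admissible problems.

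The argument in [4] establishes five limit relations, beginning with $\|x_{n+1}-x_n\|\to0$. It uses Suzuki's lemma, a uniform estimate of Shimizu and Takahashi [14], and several steps of [13]. We use none of these. Instead we follow the single quantity
$$\|x_n-z\|^2-d_n,$$
where $d_n$ is the residual of the equilibrium step. Subtracting $d_n$ makes the recursion contain $d_{n+1}$, the residual at the very point $x_{n+1}$ that occurs in its inner product term. Consecutive iterates therefore never have to be compared.

This shift of index is what we contribute to the proof; the other ingredients are known. Lemma 2.2 is Minty's argument [9], as used for equilibrium problems in [3]. The averaging in Lemma 3.4 comes from nonlinear ergodic theory [2, 16]. Dividing a residual by $\alpha_n$ before applying Xu's lemma [17] is a known device, used recently in [18] and related to the lemmas of Maingé [8] and Saejung and Yotkaew [12]. Conditions on successive differences are also avoided by Aoyama, Kimura and Kohsaka [1], who assume that the whole sequence of iteration operators is strongly relatively nonexpansive. We need an estimate of that kind only for the equilibrium step.

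## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. For a nonempty closed convex set $\Gamma$, the metric projection $P_\Gamma$ is nonexpansive, and $z=P_\Gamma x$ if and only if $z\in\Gamma$ and $\langle x-z,y-z\rangle\le0$ for all $y\in\Gamma$. The fixed point set of a nonexpansive self-map of $C$ is closed and convex.

A map $\psi$ is *$\bar\alpha$-inverse strongly monotone*, where $\bar\alpha>0$, if $\langle\psi x-\psi y,x-y\rangle\ge\bar\alpha\|\psi x-\psi y\|^2$ on its domain. Such a map is monotone and Lipschitz. A bounded self-adjoint operator $A$ is *strongly positive with coefficient $\bar\delta>0$* if $A\ge\bar\delta I$.

The first lemma serves only to define the algorithm.

**Lemma 2.1** ([3, 6]). *Let $F$ satisfy* (A1)–(A4), *and let $r>0$ and $x\in H$. There is a unique $u=T_r^Fx\in C$ such that $F(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$.*

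**Lemma 2.2.** *Let $F$ satisfy* (A1)–(A4), *and let $\psi$ be monotone and continuous on $C$. A point $q\in C$ belongs to $\mathrm{GEP}(F,\psi)$ if and only if*
$$F(y,q)\le\langle\psi y,y-q\rangle\qquad\forall y\in C.\tag{2.1}$$
*In particular, $\mathrm{GEP}(F,\psi)$ is closed and convex.*

**Proof.** If $q$ is a solution, then $F(y,q)\le-F(q,y)\le\langle\psi q,y-q\rangle\le\langle\psi y,y-q\rangle$. Conversely, assume (2.1) and put $y_\tau=q+\tau(y-q)$ for $0<\tau<1$. By (A1), (A4) and (2.1),
$$0\le\tau F(y_\tau,y)+(1-\tau)F(y_\tau,q)\le\tau\big[F(y_\tau,y)+(1-\tau)\langle\psi y_\tau,y-q\rangle\big].$$
Divide by $\tau$ and let $\tau\downarrow0$, using (A3). Finally, by (A4), each inequality in (2.1) defines a closed convex set of points $q$. □

**Lemma 2.3** (cf. [17]). *Let $\kappa_n\ge0$, $\kappa_n\to0$ and $\sum\kappa_n=\infty$. Suppose that real sequences satisfy $\limsup\zeta_n\le0$ and $\xi_{n+1}\le(1-\kappa_n)\xi_n+\kappa_n\zeta_n$ for large $n$. Then $\limsup\xi_n\le0$.*

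**Proof.** Given $\eta>0$, we have $\xi_{n+1}-\eta\le(1-\kappa_n)(\xi_n-\eta)$ and $\kappa_n\le1$ from some index $N$ on. Since $\prod_{n\ge N}(1-\kappa_n)=0$, it follows that $\limsup\xi_n\le\eta$. □

## 3. Viscosity iterative algorithm

Let $C\subset D\subset H$. For $i=1,\dots,k$, let $F_i$ satisfy (A1)–(A4) and let $\psi_i:D\to H$ be $\bar\alpha_i$-inverse strongly monotone. Let $S$ be a nonexpansive semigroup on $C$, and assume that
$$\Gamma=\mathrm{Fix}(S)\cap\bigcap_{i=1}^k\mathrm{GEP}(F_i,\psi_i)\ne\emptyset.$$
Let $f:D\to H$ be a contraction with constant $\alpha$. Let $A$ and $B$ be bounded, self-adjoint and strongly positive with coefficients $\bar\delta$ and $\bar\beta=\|B\|$. Fix $\gamma>0$ such that
$$\mu:=\bar\delta-\gamma\alpha>0.$$

We assume that the iterates below lie in $D$, so that they are defined. This is automatic if $D=H$. The setting of [4] is $D=C$, where the same assumption is made tacitly.

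**Algorithm 3.1** ([4]). *Starting from $x_0\in C$, put*
$$\begin{cases}u_{n,i}=T^{F_i}_{r_{n,i}}(x_n-r_{n,i}\psi_ix_n),\\[2pt] w_n=\dfrac1k\displaystyle\sum_{i=1}^ku_{n,i},\qquad t_n=\frac1{s_n}\int_0^{s_n}T(s)w_n\,ds,\\[2pt] x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nBx_n+\big((1-\epsilon_n)I-\beta_nB-\alpha_nA\big)t_n,\end{cases}\tag{3.1}$$
*where $\alpha_n\in(0,1)$, $\beta_n,\epsilon_n\in[0,1)$ and $s_n>0$ satisfy*

(C1) $\epsilon_n\le\alpha_n$, $\alpha_n\to0$, $\beta_n\to0$, $\sum\alpha_n=\infty$;

(C2) $s_n\to\infty$;

(C3) $0<b<r_{n,i}<a<2\bar\alpha_i$ *for some constants $a,b$.*

All of these conditions are assumed in [4]. The additional one, which is not used until Section 4, is

(C4) $\theta_n\to0$, *where* $\theta_0=0$ *and* $\theta_{n+1}=(1-\alpha_n)\theta_n+\epsilon_n$.

Here $\theta_n$ is a weighted mean of the earlier ratios $\epsilon_j/\alpha_j$, with total weight tending to $1$. By Lemma 2.3, (C4) holds if $\epsilon_n/\alpha_n\to0$. It also holds if $\sum\epsilon_n<\infty$, by the same lemma applied to $\theta_n+\sum_{j\ge n}\epsilon_j$.

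By Lemma 2.1, the first line of (3.1) means that $u_{n,i}\in C$ and
$$F_i(u_{n,i},y)+\langle\psi_ix_n,y-u_{n,i}\rangle+\frac1{r_{n,i}}\langle y-u_{n,i},u_{n,i}-x_n\rangle\ge0\qquad\forall y\in C.\tag{3.2}$$
Define the residual
$$d_n=\frac1{2k}\sum_{i=1}^k\Big(1-\frac a{2\bar\alpha_i}\Big)\|x_n-u_{n,i}\|^2.$$

**Lemma 3.2.** *For every $p\in\Gamma$,*
$$\|t_n-p\|^2\le\|w_n-p\|^2\le\|x_n-p\|^2-2d_n.$$

**Proof.** Drop the indices $n,i$ and put $e=\psi x-\psi p$. Take $y=p$ in (3.2), add $F(p,u)+\langle\psi p,u-p\rangle\ge0$, and use (A2). This gives
$$\langle u-p,u-x\rangle\le r\langle e,p-u\rangle\le r\big(\|e\|\|x-u\|-\bar\alpha\|e\|^2\big)\le\frac r{4\bar\alpha}\|x-u\|^2.$$
Twice the left side equals $\|u-p\|^2+\|x-u\|^2-\|x-p\|^2$. Hence
$$\|u-p\|^2\le\|x-p\|^2-\Big(1-\frac a{2\bar\alpha}\Big)\|x-u\|^2.$$
Averaging over $i$ gives the second inequality. The first follows from $\|T(s)w_n-p\|\le\|w_n-p\|$. □

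**Lemma 3.3.** *The sequence $\{x_n\}$ is bounded. For $p\in\Gamma$, the numbers $\Phi_n=\|x_n-p\|^2-d_n$ satisfy $\Phi_n\ge\frac12\|x_n-p\|^2$ and, for large $n$,*
$$\Phi_{n+1}\le(1-\mu\alpha_n)\Phi_n+2\big\langle\alpha_n(\gamma f-A)p-\epsilon_np,\ x_{n+1}-p\big\rangle-d_{n+1}.\tag{3.3}$$

**Proof.** The lower bound for $\Phi_n$ follows from Lemma 3.2. Put
$$L_n=(1-\epsilon_n)I-\beta_nB-\alpha_nA,\qquad\ell_n=1-\beta_n\bar\beta-\alpha_n\bar\delta,\qquad m_n=\alpha_n\gamma\alpha+\beta_n\bar\beta.$$
Then $m_n+\ell_n=1-\mu\alpha_n$. For large $n$ we have $\ell_n\ge\frac12$ and $0\le L_n\le\ell_nI$, so $\|L_n\|\le\ell_n$. By (3.1), $x_{n+1}-p=v_n+e_n$, where
$$v_n=\alpha_n\gamma\big(f(x_n)-f(p)\big)+\beta_nB(x_n-p)+L_n(t_n-p),\qquad e_n=\alpha_n(\gamma f-A)p-\epsilon_np.$$
Thus $\|v_n\|\le m_n\|x_n-p\|+\ell_n\|t_n-p\|$. The Cauchy–Schwarz inequality, Lemma 3.2 and $2\ell_n\ge m_n+\ell_n$ give
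$$\|v_n\|^2\le(m_n+\ell_n)\big[(m_n+\ell_n)\|x_n-p\|^2-2\ell_nd_n\big]\le(1-\mu\alpha_n)^2\Phi_n.$$
In particular,
$$\|x_{n+1}-p\|\le(1-\mu\alpha_n)\|x_n-p\|+\alpha_n\big(\|(\gamma f-A)p\|+\|p\|\big),$$
so $\{x_n\}$ is bounded by induction. Finally, (3.3) follows by subtracting $d_{n+1}$ from both sides of $\|v_n+e_n\|^2\le\|v_n\|^2+2\langle e_n,v_n+e_n\rangle$. □

Consequently $\{w_n\}$, $\{t_n\}$, $\{f(x_n)\}$ and $\{\psi_ix_n\}$ are bounded too.

**Lemma 3.4.** *If $x_{n_j}\rightharpoonup q$ and $d_{n_j}\to0$ along a subsequence, then $q\in\Gamma$.*

**Proof.** Fix $i$, omit it from the notation, and let $n$ run through the indices $n_j$. Then $x_n-u_n\to0$, so $u_n\rightharpoonup q$ and $q\in C$. For $y\in C$, (A2), (3.2), the bound $r_n>b$ and the monotonicity of $\psi$ give
$$F(y,u_n)\le\langle\psi x_n,y-x_n\rangle+o(1)\le\langle\psi y,y-x_n\rangle+o(1).$$
By (A4), $F(y,\cdot)$ is weakly lower semicontinuous, so (2.1) holds in the limit. Hence $q\in\mathrm{GEP}(F_i,\psi_i)$.

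Now let $n$ run through the indices $n_j-1$. Since $x_{n+1}-t_n\to0$ by (3.1) and (C1), we have $t_n\rightharpoonup q$. Fix $h>0$ and put $y=T(h)q$, so that $\|T(s+h)w_n-y\|\le\|T(s)w_n-q\|$ for all $s\ge0$. Expanding the squares, and then using this inequality, we obtain
$$\begin{aligned}\|q-y\|^2+2\langle t_n-q,q-y\rangle&=\frac1{s_n}\int_0^{s_n}\big(\|T(s)w_n-y\|^2-\|T(s)w_n-q\|^2\big)\,ds\\&\le\frac1{s_n}\int_0^h\|T(s)w_n-y\|^2\,ds.\end{aligned}$$
The last integrand is uniformly bounded, because $\|T(s)w_n-p\|\le\|w_n-p\|$ for $p\in\Gamma$. Letting $n\to\infty$ gives $\|q-y\|^2\le0$ by (C2). Hence $q\in\mathrm{Fix}(S)$. □

## 4. Main result

**Theorem 4.1.** *In the setting of Section 3, there is a unique $z\in\Gamma$ such that*
$$\langle(\gamma f-A)z,y-z\rangle\le0\qquad\forall y\in\Gamma.\tag{4.1}$$
*If* (C1)–(C4) *hold, the sequence generated by Algorithm 3.1 converges strongly to $z$.*

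**Proof.** The set $\Gamma$ is closed and convex by Lemma 2.2. With $\rho=1/\|A\|$, we have $\|I-\rho A\|\le1-\rho\bar\delta$. Hence $P_\Gamma(I-\rho A+\rho\gamma f)$ is a contraction of $\Gamma$ with constant $1-\rho\mu$. Its fixed points are exactly the solutions of (4.1), so $z$ exists and is unique.

Put $g=(\gamma f-A)z$ and $K=2\|z\|\sup_n\|x_n-z\|$. For $p=z$, inequality (3.3) gives
$$\Phi_{n+1}\le(1-\mu\alpha_n)\Phi_n+\alpha_n\sigma_n+K\epsilon_n,\qquad\sigma_n=2\langle g,x_{n+1}-z\rangle-\frac{d_{n+1}}{\alpha_n}.\tag{4.2}$$

We claim that $\limsup\sigma_n\le0$. Otherwise there is a subsequence along which $\sigma_n\ge\eta>0$ and $x_{n+1}\rightharpoonup q$ for some $q$. Along it,
$$0\le d_{n+1}\le2\alpha_n\langle g,x_{n+1}-z\rangle\to0,$$
so $q\in\Gamma$ by Lemma 3.4. But then $\eta\le2\langle g,q-z\rangle\le0$ by (4.1), a contradiction.

Subtracting $K\theta_{n+1}=K(1-\alpha_n)\theta_n+K\epsilon_n$ from (4.2) gives
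$$\Phi_{n+1}-K\theta_{n+1}\le(1-\mu\alpha_n)(\Phi_n-K\theta_n)+\alpha_n\big(\sigma_n+K(1-\mu)\theta_n\big).$$
By (C4) and Lemma 2.3 with $\kappa_n=\mu\alpha_n$, we get $\limsup\Phi_n\le0$. Since $\|x_n-z\|^2\le2\Phi_n$, it follows that $x_n\to z$. □

**Remark 4.2.** The further assumptions of [4], namely $\sup|s_{n+1}-s_n|<\infty$, $|r_{n+1,i}-r_{n,i}|\to0$, $\|A\|\le1$ and $\bar\delta/\alpha<\gamma+1/\alpha$, were not used. Condition (C4) holds for the parameters of all four examples in [4], and for the special cases in its Remark 4.2. The need for it is missed in the last computation of [4, Theorem 4.1], where $-\epsilon_n\langle z,x_{n+1}-z\rangle$ is bounded above by $-\epsilon_n\|z\|\|x_{n+1}-z\|$. The correct bound has the opposite sign.

**Remark 4.3.** The proof also gives information without (C4). Assume (C1)–(C3), and let $z\in\Gamma$ satisfy
$$\langle(\gamma f-A)z-\lambda z,y-z\rangle\le0\qquad\forall y\in\Gamma$$
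for every cluster point $\lambda$ of $\{\epsilon_n/\alpha_n\}$. Then $x_n\to z$. Indeed, if $g$ is replaced in $\sigma_n$ by $g-(\epsilon_n/\alpha_n)z$, then (3.3) gives (4.2) with $K=0$. The claim $\limsup\sigma_n\le0$ follows as before, along a subsequence on which $\epsilon_n/\alpha_n$ also converges, and Lemma 2.3 applies to $\Phi_n$.

In particular, (C4) is unnecessary if $\Gamma$ is a singleton or if the solution of (4.1) is $0$. If $\epsilon_n/\alpha_n\to\lambda$, the iterates converge to the solution of (4.1) with $A+\lambda I$ in place of $A$.

## 5. Numerical examples

Both examples can be computed exactly. They use the data
$$H=C=D=\mathbb R,\quad k=1,\quad F_1=0,\quad\psi_1=0,\quad T(s)=A=B=I,\quad f\equiv1,$$
with $\alpha=\frac12$, $\gamma=\bar\delta=\bar\beta=\bar\alpha_1=r_{n,1}=1$ and $s_n=n+1$. For any parameters satisfying (C1), every hypothesis of [4, Theorem 4.1] holds. Here $\Gamma=\mathbb R$, the solution of (4.1) is $z=1$, and (3.1) reduces to
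$$x_{n+1}=\alpha_n+(1-\alpha_n-\epsilon_n)x_n.\tag{5.1}$$

**Example 5.1.** *Let $\alpha_n=1/(n+3)$, $\beta_n=0$ and $x_0=\frac12$. If $\epsilon_n=\alpha_n$, then $x_n=\frac12\ne z$ for all $n$. For a suitable choice of $\epsilon_n\in\{0,\alpha_n\}$, the sequence $\{x_n\}$ does not converge.*

**Proof.** If $\epsilon_n=\alpha_n$, then $x_{n+1}-\frac12=(1-2\alpha_n)(x_n-\frac12)$, which proves the first assertion. If $\epsilon_n=0$, then $x_{n+1}-1=(1-\alpha_n)(x_n-1)$. Since $\sum\alpha_n=\infty$, alternating the two choices on sufficiently long blocks makes both $\frac12$ and $1$ cluster points. □

**Example 5.2.** *Let $\alpha_n,\beta_n,\epsilon_n$ be any sequences as in Algorithm 3.1, and let $x_0\in\mathbb R$. The sequence* (5.1) *converges to $z=1$ if and only if* (C4) *holds.*

**Proof.** Sufficiency follows from Theorem 4.1. Conversely, suppose that $y_n=1-x_n\to0$. By (5.1) and the definition of $\theta_n$,
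$$\theta_{n+1}-y_{n+1}=(1-\alpha_n)(\theta_n-y_n)+\epsilon_ny_n\le(1-\alpha_n)(\theta_n-y_n)+\alpha_n|y_n|.$$
Lemma 2.3 gives $\limsup(\theta_n-y_n)\le0$. Since $\theta_n\ge0$, we conclude that $\theta_n\to0$. □
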